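# Eligibility Traces for Unknown Behavior Policies: The Limit of Tree Backup and a Way Past It

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree backup evaluates a target policy from data generated by any non-starving behavior, even one that is unknown and non-Markov. It pays for this with short traces, which are multiplied at every step by the target probability of the chosen action. We ask how much of this cost is necessary. First, we find the exact threshold for traces of the usual form. The multiplier may exceed the target probability by any margin below $(1-\gamma)/(2\gamma)$, even with online updating, and every fixed rule with a larger margin diverges on some problem. Second, we introduce *deferred tree backup*, which stores the credit belonging to untaken actions until those actions are taken. It converges online under every non-starving behavior, uses no behavior probabilities, and asymptotically weights TD errors exactly as the on-policy $\lambda$-return does. With step sizes $1/n$, $\lambda=1$ and regular visits, its error is at most $t^{-1/2+o(1)}$. On a two-action example, tree backup and Retrace with the same step sizes do no better than $t^{-2(1-\gamma)}$. All results concern lookup tables and a fixed target policy.

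## 1. Introduction

An agent that learns off-policy must account for the difference between the policy it evaluates and the behavior that produced its data. Importance sampling does this by dividing by the behavior's action probabilities. These are often unavailable, for instance when actions come from a person or from another learning system. When the behavior is a deterministic function of its history, knowing them does not help, since every chosen action has probability one.

Precup, Sutton and Singh (2000) introduced tree backup for such situations. Their Theorem 3 states that its offline version converges with probability one (w.p.1) under every *non-starving* behavior, that is, one that visits every state–action pair infinitely often. The traces are multiplied by $\gamma\lambda\pi(s_t,a_t)$, where $\lambda\in[0,1]$ does not depend on the action. For a stochastic target policy, they fade within a few steps.

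This paper keeps that assumption on the behavior and strengthens the conclusion in two ways. Theorems 1 and 2 extend the result to online updating and locate the exact threshold on the multiplier. Theorem 3 shows that the same guarantee is compatible with traces of full on-policy length, once credit is allowed to wait. Theorems 4 and 5 quantify the gain.

The closest earlier guarantees are the following. Munos et al. (2016) proved contraction for multipliers $c\le\pi/b$, where $b$ is the behavior probability, and Daley et al. (2023) extended this to trajectory-dependent traces. If nothing is known about $b$, these conditions reduce to tree backup's $c\le\pi$. Harutyunyan et al. (2016) used a constant multiplier $\lambda$, and their condition for arbitrary pairs of policies is $\lambda<(1-\gamma)/(2\gamma)$. We show that these two allowances can be added and that the sum cannot be increased. The sample-based theorems in both 2016 papers assume Markov behavior within episodes, a lower bound on expected visits per episode, and a second moment of the episode length. Our convergence theorems need none of these. Recent almost sure rates (Liu, Xie & Zhang, 2026) assume an ergodic Markov behavior.

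Harutyunyan et al. also asked for a method that is as safe as tree backup but keeps full traces near the on-policy case. Deferred tree backup keeps them at any distance from it. Its bookkeeping is borrowed from the page-ranking algorithm of Abiteboul, Preda and Cobena (2003), in which a page holds cash until it is crawled. Related ideas in reinforcement learning are trajectory stitching (Fonteneau et al., 2010), source traces (Pitis, 2018), expected traces (van Hasselt et al., 2021; Chelu et al., 2022), and marginalized operators (Tang et al., 2022). Marginalized operators can attain on-policy weights, through ratios defined and estimated relative to a fixed behavior policy. To our knowledge, none of these works obtains such weights under every non-starving behavior.

## 2. MDP Notation

Let $X=S\times A$ be the finite set of nonterminal state–action pairs, $\pi$ the target policy, and $0<\gamma\le1$ the discount rate. Episodes, if there are any, are concatenated on one time axis.

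At time $t$ the agent is at $x_t=(s_t,a_t)$ and observes a reward $r_{t+1}$ and a successor state $s'$. Let $p_t$ be the row vector on $X$ with entries $\pi(s',a)$ at the pairs $(s',a)$ and zero elsewhere. If $s'$ is terminal, $p_t=0$. The history $\mathcal F_t$ contains $x_t$ and every choice made before this transition. We assume

$$E\{p_t\mid\mathcal F_t\}=P(x_t,\cdot),\qquad E\{r_{t+1}\mid\mathcal F_t\}=r(x_t),\qquad \mathrm{Var}\{r_{t+1}\mid\mathcal F_t\}\le\sigma^2, \tag{1}$$

where $P$ is the transition matrix on pairs under $\pi$. The behavior may depend on the entire history, including the value estimates.

If $\gamma=1$, we assume that $\pi$ terminates w.p.1 from every pair. We can then define

$$Q^\pi=(I-\gamma P)^{-1}r,\qquad h=(I-\gamma P)^{-1}\mathbf 1,\qquad H=\max_x h(x).$$

Note that $h\ge1$, and that $H\le1/(1-\gamma)$ when $\gamma<1$. We write $1_x$ for the indicator row vector of $x$.

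Every algorithm below has the form

$$\delta_t=r_{t+1}+\gamma p_tQ_t-Q_t(x_t),\qquad Q_{t+1}(x)=Q_t(x)+z_t(x)\delta_t\quad\forall x. \tag{2}$$

The trace $z_t(x)\ge0$ includes the step size $\alpha_t(x)\in[0,1]$, which is zero unless $x_t=x$. Both are $\mathcal F_t$-measurable. In the *offline* version, $\delta_t$ is computed from the table as it stood when the current episode began.

## 3. Per-Decision Algorithms

We begin with traces that are multiplied by one coefficient at each decision.

---
**Algorithm 1** Per-Decision Traces

1. Choose $\mathcal F_t$-measurable coefficients $c_t(x)\ge0$, equal to zero at the start of an episode, and set
$$z_t(x)=\gamma c_t(x)z_{t-1}(x)+\alpha_t(x)\quad\forall x,\qquad z_{-1}=0.$$
2. Compute $\delta_t$ and update $Q$ by (2).
---

Tree backup is the case $c_t=\lambda\pi(s_t,a_t)$. For first-visit traces, set $\alpha_t(x)=0$ on repeat visits within an episode. For replacing traces, set $c_t(x_t)=0$. A nonincreasing step size applied outside the trace is also covered, by absorbing the ratio of successive step sizes into $c_t(x)$.

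**Theorem 1** *Let $\kappa\ge0$ satisfy $2\gamma\kappa H<1$. For $\gamma<1$ it suffices that $\kappa<(1-\gamma)/(2\gamma)$. Suppose that*
$$0\le c_t(x)\le\pi(s_t,a_t)+\kappa,$$
*and that $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ w.p.1 for every $x$. Then, under any non-starving behavior, online Algorithm 1 converges to $Q^\pi$ w.p.1. So does the offline first-visit version, when episodes are finite.*

The offline case with $\kappa=0$ contains the theorem of Precup et al. The factor 2 arises as it does for Harutyunyan et al. (2016): an excess coefficient puts a negative weight on one estimate and an equal positive weight on later ones. One might suspect that bounding both in absolute value is wasteful. The next result shows that a behavior can make all the signs agree.

**Theorem 2** *Let $|A|\ge2$, let $\pi_0$ be a distribution on $A$ (not deterministic if $\gamma=1$), and let $c:A\to[0,\infty)$ satisfy*
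$$\max_a\,\big(c(a)-\pi_0(a)\big)>\frac{1-\gamma}{2\gamma}.$$
*Then there are a finite deterministic MDP with zero rewards, an initial table, and a non-starving behavior with bounded episode lengths for which the following holds. With target $\pi(s,\cdot)=\pi_0$, coefficients $c_t=c(a_t)$, and step size $1/n$ on the $n$th visit to a pair, the iterates of Algorithm 1 are unbounded, both online and offline.*

The proof (see appendix) builds a chain of states that amplifies an alternating error and then closes the chain into a loop. The use of the update order to align signs goes back to Chazan and Miranker (1969). Here the order is imposed through the choice of actions alone.

As an example, the experiments of Precup et al. divide the traces by $\max_a\pi(s_t,a)$, a variant outside the range of their theorem. With their target probabilities $(0.8,0.2)$, the largest excess is $0.2$. This variant therefore converges under all non-starving behaviors if $\gamma<5/7$ and can diverge if $\gamma>5/7$. The divergent behavior is nonstationary, unlike those in their experiments.

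## 4. Deferred Tree Backup Algorithm

Tree backup can be viewed as dividing a trace among the actions of the next state in proportion to $\pi$. The share of the chosen action survives, and the other shares are discarded. A non-starving behavior will eventually take those other actions too, so we keep their shares until it does.

Let $B(x,y)$ be the credit of pair $x$ that is waiting at pair $y$. To prevent a large amount from being released at once, a pair issues new credit only when little of its old credit is outstanding. Fix sequences satisfying

$$0<\bar\alpha_n\le\beta_n\le1,\qquad\beta_n\downarrow0,\qquad\sum_n\bar\alpha_n=\infty,\qquad\sum_n\bar\alpha_n\beta_n<\infty. \tag{3}$$

One choice is $\bar\alpha_n=1/n$ and $\beta_n=n^{-1/2}$.

---
**Algorithm 2** Deferred Tree Backup

Start with $B=0$ and counters $n(x)=0$. Neither is reset between episodes.

1. If $\sum_yB(x_t,y)\le\beta_{n(x_t)+1}$, increment $n(x_t)$ and set $\alpha_t(x_t)=\bar\alpha_{n(x_t)}$. Otherwise set $\alpha_t(x_t)=0$.
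2. Release the credit waiting at $x_t$:
$$z_t(x)=\alpha_t(x)+\lambda B(x,x_t),\qquad B(x,x_t)\leftarrow0\quad\forall x.$$
3. Compute $\delta_t$ and update $Q$ by (2).
4. Pass the credit on: $B(x,\cdot)\leftarrow B(x,\cdot)+\gamma z_t(x)p_t$ for all $x$.
---

For a time interval $J=[i,j)$, define

$$A_J(x)=\sum_{t\in J}\alpha_t(x),\qquad N_J(x,y)=\sum_{t\in J:\,x_t=y}z_t(x).$$

Thus $N_J(x,y)$ is the total weight with which TD errors observed at $y$ enter the estimate at $x$.

**Theorem 3** *For every $\lambda\in[0,1]$ and every non-starving behavior, Algorithm 2 has the following properties w.p.1.*

*(a) $\sum_t\alpha_t(x)=\infty$ for every $x$, and $Q_t\to Q^\pi$.*

*(b) For all $x$ and $y$,*
$$\lim_{i\to\infty}\ \sup_{j>i}\ \Big|N_{[i,j)}(x,y)-A_{[i,j)}(x)\,(I-\gamma\lambda P)^{-1}(x,y)\Big|=0.$$

*Part (a) still holds if entries of $B$ are lowered between steps in any history-dependent way that keeps them nonnegative. Part (b) still holds if the total amount removed is finite.*

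The matrix in (b) is that of the on-policy $\lambda$-return operator

$$Q\mapsto Q+(I-\gamma\lambda P)^{-1}(r+\gamma PQ-Q).$$

For $\gamma<1$, this operator contracts with modulus $\gamma(1-\lambda)/(1-\gamma\lambda)$, which is zero at $\lambda=1$. In the limit, the behavior affects only the pace $A_J(x)$ of the backups and has no effect on their composition.

A rate in terms of $t$ requires some control of that pace. Call a behavior *regular* if two conditions hold w.p.1. First, every pair has a positive limiting visit frequency. Second, for each $\epsilon>0$ and all large $t$, every pair is visited in $[t,t+t^\epsilon)$. Every non-starving finite-state controller is regular, because it forms a finite Markov chain together with the environment. This includes stationary policies and periodic schedules.

**Theorem 4** *Let $\gamma<1$, $\bar\alpha_n=1/n$ and $\beta_n=n^{-1/2}$. Under any regular behavior, w.p.1 the test in step 1 fails only finitely often, and*
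$$\|Q_t-Q^\pi\|_\infty=o(t^{-\theta})\qquad\text{for every }\ \theta<\min\Big\{\frac12,\ \frac{1-\gamma}{1-\gamma\lambda}\Big\}.$$
*This remains true if a finite total amount is removed from $B$.*

Algorithm 2 stores $|X|^2$ numbers and takes $O(|X||A|)$ operations per step. For $\gamma<1$ there is also a sparse version. The proofs of Theorems 3 and 4 require only that $p_t$ be nonnegative, sum to at most one, and satisfy (1). We may therefore use $p_t=1_{(s',a')}$ with $a'$ drawn from $\pi(s',\cdot)$, and delete entries smaller than $t^{-2}$ at time $t$.

The credit issued at one step then occupies at most one entry. Suppose every $g$ consecutive steps so far have contained every pair. Credit older than $gk$ steps totals at most $t\gamma^k$, which is below $t^{-2}$ once $k>3\log t/(1-\gamma)$. Hence only $O(g\log t/(1-\gamma))$ entries are nonzero.

## 5. Comparison of Rates

Suppose no action has target probability above $1/2$. Then every coefficient up to the threshold of Section 3 satisfies $\gamma c\le1/2$, so one unit of step size produces at most two units of trace. In a continuing task, deferred tree backup produces $1/(1-\gamma\lambda)$ units.

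A small example shows the effect on the error. There is one state with two actions, both of which return to it. The target is uniform, the rewards are independent standard normal variables, and the behavior alternates between the actions.

**Theorem 5** *In this example let $3/4<\gamma<1$. Run online Algorithm 1 with step sizes $1/n$ and any constant coefficient $0\le c\le1/(2\gamma)$. There is $C>0$ such that, for all large even $t$,*
$$\Pr\big\{\|Q_t-Q^\pi\|_\infty\ge Ct^{-2(1-\gamma)}\big\}\ge\tfrac12 .$$

This covers every constant coefficient up to the threshold. Since the chosen action always has behavior probability one, it also covers the coefficients of Retrace and of per-decision importance sampling, which both equal $\lambda/2$. At $\gamma=0.99$ these methods have exponent at most $0.02$. Algorithm 2 with $\lambda=1$ attains every exponent below $1/2$.

The comparison holds the step sizes fixed in order to isolate the effect of the trace. We do not claim an advantage over model-based estimates or over methods whose step sizes are rescaled by the horizon.

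## 6. Unifying Per-Decision and Deferred Traces

Both convergence theorems follow from one statement about credit. Each pair $x$ owns a nonnegative row vector $B_t$, with $B_0=0$. We omit the owner from the notation. At time $t$ it chooses an $\mathcal F_t$-measurable amount $u_t$ to release and an $\mathcal F_t$-measurable vector $K_t$ to keep, subject to

$$\begin{gathered}0\le K_t\le B_t,\qquad K_t(x_t)=0,\qquad0\le u_t\le B_t(x_t)+\gamma\kappa z_{t-1},\\ z_t=\alpha_t+u_t,\qquad B_{t+1}=K_t+\gamma z_tp_t.\end{gathered} \tag{4}$$

Algorithm 1 keeps nothing ($K_t=0$) but may overdraw. Algorithm 2 keeps its credit and never overdraws ($\kappa=0$).

**Lemma 1** *Assume (4) with $2\gamma\kappa H<1$. Suppose that, w.p.1, every owner has $\sum_t\alpha_t=\infty$, $\sum_tz_t^2<\infty$ and $B_t\to0$. Then online updating by (2) converges to $Q^\pi$ w.p.1. So does offline updating, if episodes are finite and each pair has at most one nonzero step size per episode.*

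The lemma places no bound on how long credit waits. None is needed, because credit waits at $y$ only between two visits to $y$, and over such a period $Q(y)$ hardly moves. The proof combines this observation with a pathwise form of the balance criterion of Tang et al. (2022) and a shrinking-bound argument in the style of Tsitsiklis (1994).

## 7. Conclusions

Under an unknown behavior, a fixed per-decision coefficient can safely exceed that of tree backup by any margin below $(1-\gamma)/(2\gamma)$, and by no margin above it. For $\gamma<1$ we have not decided the case of equality. The margin vanishes as the horizon grows, so tuning such coefficients cannot give long traces for a diffuse target policy. Deferring credit gives the full on-policy weights under the same assumption on the behavior, at the cost of extra memory. We have not studied control or function approximation.

## Appendix

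We use two standard facts.

**(M)** A series of square-integrable martingale differences converges w.p.1 on the event that its conditional variances are summable.

**(RS)** If $V_t,f_t,g_t\ge0$ are adapted, $E\{V_{t+1}\mid\mathcal F_t\}\le V_t+f_t-g_t$, and $\sum f_t<\infty$ w.p.1, then $\sum g_t<\infty$ w.p.1 (Robbins & Siegmund, 1971).

Throughout, $\Delta_t=Q_t-Q^\pi$ and $\xi_t=r_{t+1}+\gamma p_tQ^\pi-Q^\pi(x_t)$. By (1), $\xi_t$ has conditional mean zero and bounded conditional variance.

**Proof of Lemma 1:**

Let $\eta=1-2\gamma\kappa H>0$ and $\|v\|_h=\max_x|v(x)|/h(x)$. Online, let $\tau(t)=t$. Offline, let $\tau(t)$ be the start of the episode containing $t$. In both cases $\tau(t)\to\infty$ and

$$\delta_t=\xi_t+(\gamma p_t-1_{x_t})\Delta_{\tau(t)}.$$

The variables $\zeta_t=\gamma p_th-h(x_t)+1$ are bounded martingale differences. By (M), the series $\sum z_t\xi_t$ and $\sum z_t\zeta_t$ converge w.p.1 for every owner. Fix a sample path on which this and the hypotheses hold.

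For $J=[i,j)$ write $Z_J=\sum_{t\in J}z_t$, so that $Z_J\ge A_J$. Fix $D_0>0$. For $D\ge D_0$, call $J$ *$D$-bounded* if $\|\Delta_t\|_h\le D$ for $\tau(i)\le t<j$. Below, $o(1)$ tends to zero as $i\to\infty$, uniformly in $j$, in the owner, and in $D\ge D_0$.

*Stage 1: balance of credit.* For owner $x$, put $w_t=B_t-K_t-u_t1_{x_t}$. By (4),

$$z_t(\gamma p_t-1_{x_t})=-\alpha_t1_x+w_t+B_{t+1}-B_t. \tag{5}$$

Multiplying by $h$ gives

$$w_th=\alpha_th(x)-z_t+z_t\zeta_t-(B_{t+1}-B_t)h.$$

Only the entry $x_t$ of $w_t$ can be negative, and it is at least $-\gamma\kappa z_{t-1}$. So the entrywise absolute value satisfies $|w_t|h\le w_th+(1-\eta)z_{t-1}$. Summing over any interval $J$, and using $B_i\to0$ and $z_{i-1}\to0$, we get

$$\sum_{t\in J}|w_t|h+\eta Z_J\le h(x)A_J+o(1). \tag{6}$$

*Stage 2: estimates move little between visits.* Suppose $J$ is $D$-bounded and contains at most one time with $\alpha_t(y)>0$. Since $\alpha_t\le z_t\to0$, inequality (6) for owner $y$ gives $Z_J(y)=o(1)$. Also $|\delta_t-\xi_t|\le2HD$ on $J$. Therefore

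$$|\Delta_j(y)-\Delta_i(y)|\le o(1)D. \tag{7}$$

In particular, (7) applies to a single step. Offline it applies to $[\tau(t),t)$ for every $y$. Hence, in both modes, $\|\Delta_t-\Delta_{\tau(t)}\|_\infty\le o(1)D$ throughout any $D$-bounded interval.

*Stage 3: deposits and removals nearly cancel.* We claim that on a $D$-bounded interval

$$\Big|\sum_{t\in J}(B_{t+1}-B_t)\Delta_t\Big|\le o(1)D(1+Z_J). \tag{8}$$

Fix $y$. At step $t$, the balance $B_t(y)$ first loses $B_t(y)-K_t(y)$ and then gains $\gamma z_tp_t(y)$. List these removals and deposits in order for $t\in J$. Cut the list just after each removal made at a time with $x_t=y$.

The balance at every cut is zero. Deposits therefore equal removals in each piece, apart from discrepancies in the first and last pieces that total at most $B_i(y)+B_j(y)$. The times of one piece lie in a range $[k,l]$ such that $[k,l)$ contains at most one visit to $y$. By (7), $\Delta_t(y)$ varies by at most $o(1)D$ over that range.

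A piece thus contributes at most $o(1)D$ times its deposits, plus $HD$ times its discrepancy. Summed over all pieces and all $y$, the deposits are at most $Z_J$ and the discrepancies are $o(1)$. This proves (8).

*Stage 4: drift.* Sum (2) over a $D$-bounded interval $J$. By Stage 2, replacing $\Delta_{\tau(t)}$ by $\Delta_t$ costs at most $o(1)DZ_J$. Then (5), (6) and (8) give

$$\Delta_j(x)-\Delta_i(x)\le\sum_{t\in J}\alpha_t\big(Dh(x)-\Delta_t(x)\big)-\eta DZ_J+o(1)D(1+Z_J).$$

Let $\epsilon=\eta/(2H)$, and call $x$ *high* at time $t$ if $\Delta_t(x)\ge(1-\epsilon)Dh(x)$. If $x$ is high throughout $J$, the first sum is at most $\eta DZ_J/2$. So there is a time $T$, independent of $D\ge D_0$, such that for these intervals with $i\ge T$,

$$\Delta_j(x)-\Delta_i(x)\le-\tfrac14\eta DZ_J+\tfrac14\epsilon D. \tag{9}$$

Enlarge $T$ so that the bound in (7) is at most $\epsilon D/4$ for $i\ge T$. Suppose $x$ is not high at some $k\ge T$ and $[k,j)$ is $D$-bounded. Then

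$$\Delta_j(x)\le(1-\epsilon/2)Dh(x). \tag{10}$$

This is immediate if $x$ is not high at $j$. Otherwise, take the last time before $j$ at which it is not high, apply (7) to that step, and apply (9) to the remaining steps. The same statements hold for $-\Delta$.

*Stage 5: conclusion.* Take $D_0=1$, and choose $D\ge1$ with $\|\Delta_t\|_h<(1-\epsilon)D$ for all $t\le T$. By (10) and its mirror image, there is no first time at which $\|\Delta_t\|_h>D$. The iterates are therefore bounded.

Now suppose $\ell=\limsup\|\Delta_t\|_h>0$. Take $D_0=\ell$, and choose $D>\ell$ with $(1-\epsilon/2)D<\ell$. All sufficiently late intervals are $D$-bounded. Since $Z_J\ge A_J\to\infty$ as $j\to\infty$, (9) shows that no pair stays high forever. So (10) holds for all large $j$, and so does its mirror image. This gives $\ell\le(1-\epsilon/2)D$, a contradiction. $\diamond$

**Proof of Theorem 1:**

Take $K_t=0$ and $u_t=\gamma c_tz_{t-1}$. Then $B_t=\gamma z_{t-1}p_{t-1}$ and $c_t\le p_{t-1}(x_t)+\kappa$, so (4) holds. By Lemma 1 it suffices to prove $\sum z_t^2<\infty$, which also gives $B_t\to0$.

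Let $V_t=u_t^2h(x_t)$ and $\eta=1-2\gamma\kappa H$. We have $\gamma c_{t+1}\le1+\gamma\kappa$ and $\gamma c_{t+1}h(x_{t+1})\le\gamma p_th+\gamma\kappa H$. Therefore

$$E\{V_{t+1}\mid\mathcal F_t\}\le z_t^2(1+\gamma\kappa)\big(h(x_t)-1+\gamma\kappa H\big)\le z_t^2\big(h(x_t)-\eta\big),$$

where the last step uses $h(x_t)-1+\gamma\kappa H\le H$.

Put $\epsilon=\eta/H$. Then $h-\eta\le(1-\epsilon)h$ and $z_t^2\le(1+\epsilon)u_t^2+(1+1/\epsilon)\alpha_t^2$, so

$$E\{V_{t+1}\mid\mathcal F_t\}\le(1-\epsilon^2)V_t+(1+1/\epsilon)H\alpha_t^2.$$

By (RS), $\sum V_t<\infty$ w.p.1, and hence $\sum z_t^2<\infty$. $\diamond$

**Proof of Theorem 2:**

Choose $a^*$ with $d=c(a^*)-\pi_0(a^*)>(1-\gamma)/(2\gamma)$, so that $\gamma(1+2d)>1$. Choose an action $a^\circ$, possibly equal to $a^*$, with $q=\pi_0(a^\circ)>0$ and $\gamma q<1$. Put $C=(\gamma q)^3$, and fix $L$ with $C\,[\gamma(1+2d)]^L>1$.

*Stage 1: the MDP.* A ring consists of *levels* $1,\dots,L$ and *gates* $G_1,G_2,G_3$.

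- Every action at level $i>1$ leads to level $i-1$. Every action at level 1 leads to $G_1$.
- Action $a^\circ$ leads from $G_1$ to $G_2$, from $G_2$ to $G_3$, and from $G_3$ to level $L$. The other actions at gates are *exits* and terminate.
- Episodes start at the first of $L+3$ *entry* states. At the $m$th, action $a^\circ$ leads to the $m$th ring state. The other actions lead to the next entry state, or terminate if there is none.

If $\gamma=1$ then $q<1$, so the target terminates. All rewards are zero, so $Q^\pi=0$. Write $g_m=Q(G_m,a^\circ)$. Start with $g_1=1$ and all other values zero. The values of exits remain zero forever.

A *training episode* for a non-exit ring pair $x$ enters the ring at the state of $x$ and takes the action of $x$. After that it takes $a^*$ at each level and exits at the first gate it reaches. No state repeats within an episode, so online and offline updating coincide. Each visited pair moves toward a target by the fraction given by its step size. Define

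$$T_0=\gamma qg_1,\qquad T_i=\gamma\Big[\sum_{a\ne a^*}\pi_0(a)Q(i,a)-d\,Q(i,a^*)+c(a^*)T_{i-1}\Big].$$

Summing the weighted TD errors shows that the target of a pair at level $i$ is $T_{i-1}$. The targets of $g_1,g_2,g_3$ are $\gamma qg_2$, $\gamma qg_3$ and $T_L$. None of these targets involves the pair's own value or an entry value.

*Stage 2: an ideal schedule.* To *set* a pair means to replace its value by its target and change nothing else. Start from any table with zero exit values and $y=\gamma qg_1\ne0$.

As a preparation, set all pairs at levels $1,\dots,L$ in that order, then $g_3$, then $g_2$. This gives $T_i=\gamma^iy$. Then repeat the following round.

1. Set $(L,a^*),\dots,(1,a^*)$ in that order.
2. Set $g_1$ and then $g_2$.
3. Set the remaining pairs at levels $1,\dots,L$ in that order.
4. Set $g_3$.

Let $T_i^k$ be the value of $T_i$ after round $k$, with $T_i^k=\gamma^iy$ for $k\le0$. In round $k$, the pair $(i,a^*)$ receives $T_{i-1}^{k-1}$ and the other pairs at level $i$ receive $T_{i-1}^k$. Thus, for $k\ge1$,

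$$T_i^k=\gamma\big[(1+d)T_{i-1}^k-d\,T_{i-1}^{k-1}\big],\qquad T_0^k=C\,T_L^{k-2}.$$

It follows that the power series $F(w)=\sum_{k\ge1}(T_0^k-y)w^k$ satisfies

$$\Big(1-Cw^2\big[\gamma(1+d-dw)\big]^L\Big)F(w)=(C\gamma^L-1)\,\frac{yw}{1-w}.$$

The first factor equals 1 at $w=0$ and is negative at $w=-1$. It therefore vanishes at some $w_0\in(-1,0)$. The right side is nonzero at $w_0$, because $C\gamma^L<1$. If $T_0^k$ were bounded, $F$ would converge for $|w|<1$, and evaluating at $w_0$ would give a contradiction. Hence the preparation and finitely many rounds multiply $|g_1|$ by more than 2.

*Stage 3: realizing the schedule.* Let $x^1,\dots,x^M$ be this finite list of pairs to be set. Let $\ell_j$ be the level of $x^j$, with $\ell_j=L+1$ for gates. Starting from arbitrary visit counts, replace the $j$th setting by a block of $R^{e_j}$ training episodes for $x^j$, where

$$e_j=j+M(L+1-\ell_j).$$

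We show by induction on $j$ that the ring values after block $j$ tend to the ideal ones as the integer $R$ tends to infinity.

Apart from $x^j$ and exits, block $j$ visits only ring pairs $(i,a^*)$ with $i<\ell_j$. Each of these had an earlier block in the preparation, with exponent at least $e_j+1$. Its step sizes in block $j$ therefore sum to at most $1/R$. The targets of the visited pairs are fixed linear functions of ring values other than $Q(x^j)$. So these pairs move by $O(1/R)$ during the block, and so does the target of $x^j$.

Every earlier block $m$ that visited $x^j$ has $\ell_m\ge\ell_j$, and hence $e_m<e_j$. With step sizes $1/n$, the final value of $x^j$ is a weighted average of its old value, which has weight $O(1/R)$, and its targets during the block. This completes the induction.

A sufficiently large $R$ thus at least doubles $|g_1|$. Follow the blocks by episodes that visit all remaining entry pairs and exits. These episodes can avoid every non-exit ring pair, so they change no ring value. Repeat the whole construction forever, choosing $R$ afresh each time. The resulting behavior is non-starving, and $g_1$ is unbounded. $\diamond$

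**Proof of Theorem 3:**

Fix an owner $x$. Let $B_t$ be its row after step $t-1$, and let $B_t'\le B_t$ be that row after any lowering. Then (4) holds with $\kappa=0$, $u_t=\lambda B_t'(x_t)$, and $K_t$ equal to $B'_t$ with entry $x_t$ erased.

Let $n_t$ be the counter of $x$ after the test at time $t$, with $n_{-1}=0$ and $\beta_0=\beta_1$. Both $z_t$ and $\|B_{t+1}\|_1$ are at most $\|B_t'\|_1+\alpha_t$. By the test and (3), this quantity is at most $2\beta_{n_t}$ whenever credit is issued, and it does not increase until the next issue. Hence

$$z_t\le2\beta_{n_t},\qquad\|B_{t+1}\|_1\le2\beta_{n_t}. \tag{11}$$

Since $K_th\le B_th-u_th(x_t)$ and $E\{\gamma p_th\mid\mathcal F_t\}=h(x_t)-1$,

$$E\{B_{t+1}h\mid\mathcal F_t\}\le B_th+H\alpha_t-z_t.$$

Multiply by $\beta_{n_t}$, which is at most $\beta_{n_{t-1}}$, and apply (RS) to $V_t=\beta_{n_{t-1}}B_th$. Because $\sum_t\beta_{n_t}\alpha_t\le\sum_n\beta_n\bar\alpha_n<\infty$, we obtain $\sum_t\beta_{n_t}z_t<\infty$. By (11), $\sum_tz_t^2<\infty$.

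Suppose $n_t$ were bounded. Then $\sum z_t<\infty$. Each $B_t(y)$ is at most the sum of the $z_i$ from the last visit to $y$ onward, so non-starvation gives $B_t\to0$. The test would then succeed at every sufficiently late visit to $x$, a contradiction.

Thus $n_t\to\infty$. This gives $\sum\alpha_t=\infty$ and, by (11), $B_t\to0$. Lemma 1 proves (a).

For (b), regard $N_J$ as the row of owner $x$. By (M), the series $\sum z_t\big(p_t-P(x_t,\cdot)\big)$ converges. So, uniformly in $j$,

$$\sum_{t\in J}z_tp_t=N_JP+o(1). \tag{12}$$

Let $W_J=\sum_{t\in J}B_t'(x_t)1_{x_t}$ be the credit withdrawn during $J$. It equals the deposits, plus $B_i-B_j$, minus the amount removed by lowering. The last two terms are $o(1)$, so $W_J=\gamma N_JP+o(1)$. Step 2 of the algorithm gives $N_J=A_J1_x+\lambda W_J$. Therefore

$$N_J(I-\gamma\lambda P)=A_J1_x+o(1),$$

which proves (b). $\diamond$

**Proof of Theorem 4:**

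*Stage 1: the traces are small.* Fix an owner $x$, and write $R_t=\|B_t-K_t\|_1$. Since $u_t\le R_t$,

$$\|B_{t+1}\|_1\le\|B_t\|_1-(1-\gamma)R_t+\alpha_t.$$

If $J=[i,j)$ contains a visit to every pair, then $\sum_{t\in J}R_t\ge\|B_i\|_1$, and so $\|B_j\|_1\le\gamma\|B_i\|_1+A_J$.

Fix $0<\epsilon<1/8$, and put $g=\lceil t^\epsilon\rceil$ and $k=\lceil\log^2t\rceil$. For large $t$, any $g$ consecutive steps in $[t/4,t]$ contain every pair. Iterating the last inequality and using (11), we get

$$\|B_j\|_1\le2\gamma^k+A_{[j-kg,j)}\le1/t+A_{[j-kg,j)},\qquad t/2\le j\le t. \tag{13}$$

Up to time $t$, the threshold in the test is at least $(t+1)^{-1/2}$. By (13), any $(k+1)g$ consecutive steps in $[t/2,t]$ must therefore include one at which $x$ issues credit. Hence $n_t\ge t^{1-2\epsilon}$ for all large $t$.

Substituting this bound into (13) gives $\|B_t\|_1\le t^{-1+4\epsilon}$ for all large $t$. The test thus fails only finitely often, and $n_t/t$ has a positive limit. Since $\epsilon$ can be taken arbitrarily small, $z_t\le t^{-1+o(1)}$.

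*Stage 2: the noise.* Let $\rho=(1-\gamma)/(1-\gamma\lambda)$ and $0<\theta<\min\{1/2,\rho\}$. By (M), the series $\sum t^\theta z_t\xi_t$ converges. Summation by parts gives, for every owner,

$$\sup_{j>i}\Big|\sum_{t=i}^{j-1}z_t\xi_t\Big|=o(i^{-\theta}). \tag{14}$$

*Stage 3: contraction over windows.* Take $\omega>0$ so small that $Z:=2\omega/(1-\gamma)\le1/4$. Put $t_m=\lceil e^{\omega m}\rceil$ and $J_m=[t_m,t_{m+1})$. By Stage 1, $A_{J_m}(x)\to\omega$ for every $x$.

Regard $z_t$ now as a column vector indexed by owners. Theorem 3(b) and (12) give

$$\sum_{t\in J_m}z_t(\gamma p_t-1_{x_t})\to\omega(M_\lambda-I),\qquad M_\lambda=(1-\lambda)\gamma P(I-\gamma\lambda P)^{-1}.$$

Here $\|M_\lambda\|_\infty\le1-\rho$. Theorem 3(b) also gives $\sum_{t\in J_m}z_t(x)\le Z$ for large $m$.

Let $E_m=\|\Delta_{t_m}\|_\infty$ and $\mu_m=\max_{t_m\le t\le t_{m+1}}\|\Delta_t-\Delta_{t_m}\|_\infty$. Let $\nu_m$ be the maximum over owners of the left side of (14) at $i=t_m$. Then $\mu_m\le2Z(E_m+\mu_m)+\nu_m$, so $\mu_m\le4ZE_m+2\nu_m$. Replacing $\Delta_t$ by $\Delta_{t_m}$ in the updates of window $m$ now gives

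$$E_{m+1}\le\big(1-\omega\rho+o(1)\big)E_m+2Z\mu_m+\nu_m\le\big(1-\omega\rho+8Z^2+o(1)\big)E_m+2\nu_m.$$

For sufficiently small $\omega$ we have $1-\omega\rho+8Z^2<e^{-\omega\theta}$. Since $t_m^\theta\nu_m\to0$, it follows that $t_m^\theta E_m\to0$. The bound on $\mu_m$ extends this to all $t$. $\diamond$

**Proof of Theorem 5:**

Here $Q^\pi=0$, and every entry of $P$ is $1/2$. Put $g=\gamma c\le1/2$. The traces are deterministic. At steps $2n-2$ and $2n-1$, the trace of the current pair is $1/(n(1-g^2))+O(n^{-2})$, and that of the other pair is $g/(n(1-g^2))+O(n^{-2})$.

Apart from the reward terms, these two steps therefore multiply $Q$ by

$$\Phi_n=I+\frac{\Lambda}{n}+O(n^{-2}),\qquad\Lambda=\frac1{1-g^2}\begin{pmatrix}1&g\\g&1\end{pmatrix}(\gamma P-I).$$

The matrix $\Lambda$ is symmetric. On $v=(1,1)^\top/\sqrt2$ its eigenvalue is $-\rho_0$, where

$$\rho_0=\frac{1-\gamma}{1-g}\le2(1-\gamma)<\frac12.$$

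Its other eigenvalue is $-1/(1+g)\in[-1,-2/3]$. Hence $\Phi_n/(1-\rho_0/n)=U_n+O(n^{-2})$, where $U_n$ is symmetric, fixes $v$, and has Euclidean operator norm one.

The error terms are summable. So we can fix $m$ large enough that, for all $n>m$, the matrix

$$\Phi_n\cdots\Phi_{m+1}\Big/\prod_{k=m+1}^n(1-\rho_0/k)$$

is within $1/5$ of $U_n\cdots U_{m+1}$ in operator norm.

The coefficient of the reward $r_{2m}$ in $Q_{2m}$ is the nonzero, nonnegative vector $z=z_{2m-1}$, for which $v^\top z\ge\|z\|_2/\sqrt2$. The coefficient of that reward in $v^\top Q_{2n}$ is therefore at least

$$\tfrac12\|z\|_2\prod_{k=m+1}^n(1-\rho_0/k)\ge C_1n^{-\rho_0}$$

for some $C_1>0$. The rewards are independent standard normal variables, so $v^\top Q_{2n}$ is normal with standard deviation at least $C_1n^{-2(1-\gamma)}$.

Whatever its mean, a normal variable lies within half a standard deviation of zero with probability at most $1/\sqrt{2\pi}<1/2$. Since $\|Q_{2n}\|_\infty\ge|v^\top Q_{2n}|/\sqrt2$, the theorem follows. $\diamond$
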